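\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\hop}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bpsi}{\bm{\psi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{The Cost of Slow Sampling in Power-Constrained System Identification:
Overlapping Aliases, Optimal Inputs, and Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

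\begin{document}
\maketitle

\begin{abstract}
Inputs for identifying a continuous-time system from slow output samples are commonly chosen so that their frequencies stay distinct after aliasing. This paper determines the best accuracy available without that rule, for single-input single-output systems with white Gaussian measurement noise and bounded average input power. For systems of unknown order with a given stability margin, minimum damping ratio, and bound on the sum of the residue moduli, the minimax mean-square $\mathcal{H}_2$ error after an experiment of duration $T$ is asymptotically $c\log^4T/T$. The constant $c$ is explicit and does not depend on the sampling period. This error is attained by multisines whose frequencies overlap and whose peak amplitude grows with $T$. At a fixed sampling period, the best order with overlap-free $T$-periodic multisines or stationary random inputs is $T^{-1/2}$. A fixed peak bound also gives the order $T^{-1/2}$, but with the peak in place of the root-mean-square input value. For strictly proper rational models with all coefficients free, the least power that yields a prescribed Fisher information matrix is obtained in closed form. In this sense no overlap-free design is optimal at any sampling period, and the worst-case power penalty is determined up to an additive term of twice the model order.
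\end{abstract}

\begin{IEEEkeywords}
Continuous-time system identification; Undersampled systems; Experiment design; Minimax estimation.
\end{IEEEkeywords}

\section{Introduction}

A sampler with period $h$ cannot distinguish frequencies that differ by a multiple of $2\pi/h$. When the input of a linear system is known in continuous time, this does not prevent identification above the Nyquist frequency, since the input can be designed so that each line of the sampled output comes from one input frequency \cite{ehrlich}. Overlapping contributions can also be separated with local models of the frequency response, as is done with random-phase multisines in \cite{vanharen}.

Gonz\'alez, van Haren, Oomen and Rojas \cite{source} gave the first of these approaches a statistical basis. They proved that the least-squares frequency response estimator is well defined and unbiased exactly when the input frequencies do not overlap after aliasing, and that the prediction error method can remain consistent when they do. A multivariable finite-sample theory, again for non-overlapping frequencies, is given in \cite{mimo}. In the absence of leakage, the variances in \cite{source} depend on the number of samples but not on $h$. For an experiment of fixed duration, they therefore grow in proportion to $h$.

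Whether this loss is unavoidable is a question of experiment design. Degradation with the sampling period is well known for time series without an input \cite{astrom}. When an input is available, the classical frequency-domain theory \cite{mehra,goodwin} and its least-costly formulation \cite{bombois} optimize over input spectra. This covers all that matters if the aliases of a frequency add in power. If their phases are locked to the sampler, however, they add in amplitude, and the spectrum no longer determines the accuracy.

These works leave open what the best slow-sampled experiment can achieve, and how much is lost by avoiding overlap. Both questions are answered here for single-input single-output systems with white Gaussian measurement noise and a constraint on the average input power. The contributions are the following.

\begin{enumerate}
\item[C1] For systems of unknown order whose poles have decay rate at least $\alpha$ and damping ratio at least $\zeta\in(0,1)$, and whose residue moduli have a bounded sum, we prove that the minimax mean-square $\mathcal{H}_2$ error over all estimators and inputs, feedback included, is asymptotically
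\[
\frac{\sigma^2}{PT}\left(\frac{\log^2T}{4\pi\arcsin\zeta}\right)^2 .
\]
Here $\sigma^2$ is the noise variance, $P$ the input power and $T$ the duration. The input amplitude and bandwidth are unrestricted. The sampling period does not appear.

\item[C2] For the same class and fixed $h$, we prove that the best error with overlap-free $T$-periodic multisines, random-phase multisines or stationary inputs is of order $\sqrt{h/(PT)}$. If overlap is allowed but $|u|\le\bar u$, the best order is $\sqrt{h/(\bar u^2T)}$.

\item[C3] For strictly proper models of order $n$ with all $2n$ coefficients free, we give a formula for the least power that yields any prescribed Fisher information matrix. Every overlap-free design is strictly dominated, for every $h$. The worst-case power penalty lies between $\gamma h$ and $\gamma h+2n$, where $\gamma$ is the sum of the decay rates of the poles.
\end{enumerate}

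Several ingredients are classical. Reading an expansion coefficient from one sample by time reversal is the matched-filter principle, used with orthonormal exponentials by Huggins \cite{huggins}. Approximation-theoretic limits of identification appear in \cite{zames}, and optimal pole selection for orthonormal bases is studied in \cite{li}. The tapered distribution of exponents used below comes from rational approximation \cite{ganelius,tnw}. Gaussian priors and trace bounds for optimal noisy measurements are standard tools, see \cite{plaskota}. The covariance coupling in Section~\ref{sec:par} is that of Olkin and Pukelsheim \cite{olkin}, and the quadrature identity used there is a finite-dimensional case of Clark's \cite{clark}.

Section~\ref{sec:problem} describes the experiments. Section~\ref{sec:nonpar} contains the nonparametric results and Section~\ref{sec:par} the parametric ones. Two examples are worked out in Section~\ref{sec:examples}, and conclusions are drawn in Section~\ref{sec:conclusions}.

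\textit{Notation}: The symbol $p$ denotes differentiation in time. Vectors and matrices are bold, $(\cdot)^\hop$ is the conjugate transpose, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_*$ is the sum of the singular values, and $\succeq$ is the semidefinite order. The norm of $L^2(0,\infty)$ is $\|\cdot\|$. A transfer function $G$ with impulse response $g$ has $\|G\|_2^2=\frac1{2\pi}\int|G(\ii\omega)|^2d\omega=\|g\|^2$. Logarithms are natural unless a base is shown. The letter $C$ stands for positive constants that depend only on $\zeta$ and may change from line to line.

\section{Problem formulation}
\label{sec:problem}

Let $G$ be a real, stable, strictly proper, single-input single-output system with impulse response $g$. The data are
\begin{equation}
\label{data}
y(kh)=x(kh)+v(kh),\qquad x(t)=G(p)u(t)=\int_0^\infty g(\tau)u(t-\tau)\,d\tau,\qquad k=1,\dots,N,
\end{equation}
where the $v(kh)$ are independent $\mathcal{N}(0,\sigma^2)$ variables with $\sigma>0$. The duration is $T=Nh$. As in \cite{source}, the input is known in continuous time and does not pass through a hold device.

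An experiment is \emph{admissible} if $\int_0^Tu^2(t)\,dt\le PT$ for every realization and it is of one of the following two types.
\begin{enumerate}
\item[(i)] The input vanishes for $t\le0$. On $((k-1)h,kh]$ it is a measurable function of $y(h),\dots,y((k-1)h)$ and of auxiliary randomness independent of the noise.
\item[(ii)] The input is $T$-periodic and independent of the noise, and the output is in steady state.
\end{enumerate}

A \emph{multisine} is a finite sum $u(t)=a_0+\sum_ja_j\cos(\omega_jt+\phi_j)$ with distinct $\omega_j>0$, where $a_0$ may be zero. It is \emph{overlap-free} if it satisfies the condition of \cite{source},
\begin{equation}
\label{nooverlap}
\omega_j\pm\omega_l\notin\frac{2\pi}{h}\mathbb{Z}\quad(j\ne l),\qquad \omega_j\notin\frac{\pi}{h}\mathbb{Z}.
\end{equation}
Our negative results hold for a larger family. An input that acts on the whole time axis and is independent of the noise is called \emph{incoherent} if there is a symmetric positive measure $\Phi$, of total mass $\frac1T\E\int_0^Tu^2dt$, such that
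\begin{equation}
\label{incoherent}
\frac1N\sum_{k=1}^N\E\big\{[G(p)u(kh)]^2\big\}=\int|G(\ii\omega)|^2\,d\Phi(\omega)
\end{equation}
for every real, stable, strictly proper rational $G$. The mass of $\Phi$ is the power of the input. Overlap-free $T$-periodic multisines are incoherent, because their sampled components are orthogonal. So are all multisines with independent uniform phases, and all mean-square continuous stationary processes.

The problem is to find the best accuracy over admissible experiments, and to compare it with the best accuracy over incoherent ones.

\section{Minimax risk of nonparametric estimators}
\label{sec:nonpar}

Fix $\alpha,\rho>0$ and $\zeta\in(0,1)$. Let $\mathcal{G}$ be the set of real rational functions, of any order, of the form
\begin{equation}
\label{class}
G(p)=\sum_j\frac{c_j}{p+\lambda_j},\qquad \sum_j|c_j|\le\rho,\qquad \re\lambda_j\ge\max\{\alpha,\zeta|\lambda_j|\}.
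\end{equation}
Every stable strictly proper rational system with simple poles belongs to such a class. No bandwidth limit is imposed. Note that $|g(t)|\le\rho e^{-\alpha t}$ for $G\in\mathcal{G}$. The minimax risk is
\[
\mathcal{R}=\inf_{u}\ \inf_{\hat G}\ \sup_{G\in\mathcal{G}}\ \E\|\hat G-G\|_2^2,
\]
where $u$ ranges over admissible experiments and $\hat G$ over all estimators with values in $L^2(\ii\mathbb{R})$. We write $\mathcal{R}_{\mathrm{inc}}$ when $u$ ranges instead over incoherent inputs of power at most $P$, and $\mathcal{R}_{\bar u}$ when it ranges over admissible experiments with $|u(t)|\le\bar u$.

\subsection{The exact asymptotic risk}

Theorem~\ref{thm:main} is the main result and forms Contribution C1.

\begin{theorem}
\label{thm:main}
Consider the data \eqref{data} and the class \eqref{class}, and fix $P,\sigma,h_0>0$. As $T\to\infty$,
\begin{equation}
\label{exact}
\mathcal{R}=(1+o(1))\,\frac{\sigma^2}{PT}\left(\frac{\log^2T}{4\pi\arcsin\zeta}\right)^2,
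\end{equation}
uniformly over sampling periods with $h_0\le h\le T/\log^3T$. The right-hand side is attained by a deterministic $T$-periodic multisine and a linear estimator that uses $(1+o(1))\log^2T/(4\pi\arcsin\zeta)$ output samples.
\end{theorem}

The proof rests on a space of exponentials that approximates $\mathcal{G}$ to an accuracy of about $e^{-\ell}$, and whose ball of radius about $e^{-\ell}$ lies in $\mathcal{G}$ after a mild change of time scale. Put $\varphi=\arcsin\zeta$ and $\vartheta=\pi/2-\varphi$, so that $\re\lambda\ge\zeta|\lambda|$ means $|\arg\lambda|\le\vartheta$.

\begin{lemma}
\label{lem:space}
Let $r>0$, and let $\ell$ be sufficiently large in terms of $\zeta$. There is a set $\Lambda$ of $d=2\lfloor\ell^2/(2\pi\varphi)\rfloor$ distinct points, closed under conjugation and with $|\mu|\ge r$ and $\re\mu=\zeta|\mu|$ for $\mu\in\Lambda$, such that $V=\operatorname{span}\{e^{-\mu t}:\mu\in\Lambda\}$ has the following properties.
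\begin{enumerate}
\item[(a)] If $\re\lambda\ge\zeta|\lambda|$ and $|\lambda|\ge r\ell$, then $\dist(e^{-\lambda t},V)\le\ell^Ce^{-\ell}/\sqrt r$.
\item[(b)] If $f=\sum_\mu c_\mu e^{-\mu t}\in V$, then $\sum_\mu|c_\mu|\le\ell^Ce^{\ell}\sqrt r\,\|f\|$.
\item[(c)] If $f\in V$, then $\|tf(t)\|\le2d^{3/2}\|f\|/(\zeta r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the M\"untz distance formula \cite[Sec.~4.2]{borwein}: for a point $\lambda$ and a finite set $\Lambda'$ in the open right half-plane,
\begin{equation}
\label{muntz}
\dist\big(e^{-\lambda t},\operatorname{span}\{e^{-\mu t}:\mu\in\Lambda'\}\big)=\frac1{\sqrt{2\re\lambda}}\prod_{\mu\in\Lambda'}\left|\frac{\lambda-\mu}{\lambda+\bar\mu}\right|.
\end{equation}
Let $\tilde D(s)=\max\{\ell-s/2,0\}/(2\pi\varphi)$. Let $D=\tilde D$ on $[0,\infty)$ and $D=0$ elsewhere, so that $\int D=\ell^2/(2\pi\varphi)$. Define $s_j\in(0,2\ell]$ by $\int_0^{s_j}D=j$, and take
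\[
\Lambda=\{re^{s_j\pm\ii\vartheta}:j=1,\dots,d/2\}.
\]

Write $\lambda=re^{s+\ii\beta}$ with $|\beta|\le\vartheta$. The factor of the point $re^{s_j\pm\ii\vartheta}$ in the product \eqref{muntz} equals $\exp(-k_{\pm\beta}(s-s_j))$, where
\[
k_\beta(z)=\frac12\log\frac{\cosh z+\cos(\beta+\vartheta)}{\cosh z-\cos(\beta-\vartheta)}
=\frac12\log\left(1+\frac{2\cos\beta\cos\vartheta}{\cosh z-\cos(\beta-\vartheta)}\right).
\]
This function is positive, even, decreasing in $|z|$, and at most $\log\coth(|z|/2)$. Integrating the identity $\int_{\mathbb{R}}\sin a\,(\cosh z-\cos a)^{-1}dz=2(\pi-a)$ with respect to $a$ gives
\[
\int_{\mathbb{R}}\log\frac{\cosh z-\cos a}{\cosh z-1}\,dz=2\pi a-a^2,\qquad 0\le a\le\pi.
\]
The choices $a=\pi-\beta-\vartheta$ and $a=\vartheta-\beta$ yield $\int k_\beta=\varphi(\pi+2\beta)$. Hence $\int(k_\beta+k_{-\beta})=2\pi\varphi$ for every $\beta$.

To remove the singularity at zero, set $K(z)=(k_\beta+k_{-\beta})(\max\{|z|,\ell^{-2}\})$. The bound by $\log\coth(|z|/2)$ shows that, uniformly in $\beta$,
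\[
\max K=O(\log\ell),\qquad\int|z|K(z)\,dz=O(1),\qquad
2\pi\varphi-O(1/\ell)\le\int_{|z|\le\log\ell}K\le\int_{\mathbb{R}}K\le2\pi\varphi .
\]
The counting function of the points $s_j$ differs from $\int_{-\infty}^sD$ by at most one. Integration by parts therefore gives
\[
\Big|\sum_jK(s-s_j)-\int K(z)D(s-z)\,dz\Big|\le\int|K'|=2\max K.
\]
The function $\tilde D$ has a Lipschitz constant independent of $\ell$, and it is $O(\ell)$ on $[0,\infty)$. Moreover, $D\le\tilde D$ everywhere, and $D(s-z)=\tilde D(s-z)$ when $|z|\le\log\ell\le s$. It follows that
\begin{align}
\sum_jK(s-s_j)&\ge\ell-s/2-C\log\ell&&\text{for }s\ge\log\ell,\label{lowerK}\\
\sum_jK(s-s_j)&\le\ell-s/2+C\log\ell&&\text{for }0\le s\le2\ell.\label{upperK}
\end{align}

Part (a) follows from \eqref{muntz} and \eqref{lowerK}, since $K\le k_\beta+k_{-\beta}$ and $\re\lambda\ge\zeta re^s$.

For (b), apply \eqref{muntz} with $\lambda=\mu\in\Lambda$ and $\Lambda'=\Lambda\setminus\{\mu\}$. The point $\bar\mu$ contributes the factor $\sin\vartheta>0$. The $s_j$ are at least $2\pi\varphi/\ell>\ell^{-2}$ apart, so the truncation in $K$ does not affect the other factors. By \eqref{upperK}, the distance from $e^{-\mu t}$ to the span of the other exponentials is at least $\ell^{-C}e^{-\ell}/\sqrt r$. Since $\|f\|$ is at least $|c_\mu|$ times this distance, summing over the $d=O(\ell^2)$ points proves (b).

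For (c), enumerate $\Lambda$ as $\mu_1,\dots,\mu_d$. The Takenaka--Malmquist functions
\[
B_j(p)=\frac{\sqrt{2\re\mu_j}}{p+\mu_j}\prod_{l<j}\frac{p-\bar\mu_l}{p+\mu_l}
\]
are the Laplace transforms of an orthonormal basis of $V$. On the imaginary axis, $|B_j'/B_j|\le2d/(\zeta r)$. By Parseval's theorem, each basis function multiplied by $t$ has norm at most $2d/(\zeta r)$. The Cauchy--Schwarz inequality gives (c).
\end{proof}

Because $\Lambda$ is closed under conjugation, $V$ has an orthonormal basis of real functions. We denote it by $f_1,\dots,f_d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts of the proof $\ell=(\frac12+o(1))\log T$. The right-hand side of \eqref{exact} is then $(1+o(1))\sigma^2d^2/(PT)$.

\emph{Upper bound.} Take $\ell=\frac12\log T+\sqrt{\log T}$ and $r=\alpha/\ell$. By Lemma~\ref{lem:space}(a) and the triangle inequality,
\begin{equation}
\label{bias}
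\sup_{G\in\mathcal{G}}\dist^2(g,V)\le\rho^2\alpha^{-1}\ell^Ce^{-2\ell}=o(1/T).
\end{equation}
Since $N\ge\log^3T\ge d$ for large $T$, the block length $L=h\lfloor N/d\rfloor$ is at least $T/(2d)$. With $a=\sqrt{PT/d}$, let
\begin{equation}
\label{design}
u(t)=af_j(jL-t)\quad\text{for }(j-1)L<t\le jL,\quad j=1,\dots,d,
\end{equation}
and let $u=0$ on $(dL,T]$. Extend $u$ either by zero or periodically. In both cases the experiment is admissible. The estimator is
\[
\hat g=\frac1a\sum_{j=1}^dy(jL)f_j.
\]
We have
\[
x(jL)=a\int_0^Lg(\tau)f_j(\tau)\,d\tau+\int_L^\infty g(\tau)u(jL-\tau)\,d\tau .
\]
Every time window of length $L$ carries input energy at most $PT=a^2d$, and $|g(\tau)|\le\rho e^{-\alpha\tau}$. Thus $x(jL)/a=\langle g,f_j\rangle+O(\sqrt d\,e^{-\alpha L})$, uniformly over $\mathcal{G}$. Together with \eqref{bias}, this gives
\[
\E\|\hat g-g\|^2=\frac{d\sigma^2}{a^2}+O(d^2e^{-2\alpha L})+\dist^2(g,V)=\frac{\sigma^2d^2}{PT}+o(1/T).
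\]
Finally, replace the periodic input by a partial sum of its Fourier series. This does not increase the energy. If the order is high enough, it changes each $x(jL)$ by as little as desired, uniformly over $\mathcal{G}$. The same bound therefore holds for a multisine.

\emph{Lower bound.} Take $\ell=\frac12\log T-\sqrt{\log T}$ and $r=\ell^4$, so that $\zeta r\ge\alpha$ for large $T$. Write $\mathbf{f}=[f_1,\dots,f_d]^\top$. By Lemma~\ref{lem:space}(b), $\mathcal{G}$ contains all systems with impulse response
\begin{equation}
\label{ball}
g=\bm\xi^\top\mathbf{f},\qquad\bm\xi\in\mathbb{R}^d,\qquad|\bm\xi|\le\delta:=\rho\,\ell^{-C}e^{-\ell}.
\end{equation}
Note that $T\delta^2$ grows faster than any power of $\log T$. Fix an admissible experiment. For $g=\bm\xi^\top\mathbf{f}$ the data satisfy
\[
y(kh)=\bpsi_k^\top\bm\xi+v(kh),\qquad\bpsi_k=\int_0^\infty\mathbf{f}(\tau)u(kh-\tau)\,d\tau,
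\]
and $\bpsi_k$ is determined before $y(kh)$ is measured.

We first bound the total information. By Lemma~\ref{lem:space}(c), every $f\in V$ satisfies $\|f(h+\cdot)\|\le\eta\|f\|$, where $\eta=2d^{3/2}/(\zeta rh_0)=O(1/\ell)$. The space $V$ is invariant under left shifts, so $\|f(mh+\cdot)\|\le\eta^m\|f\|$ for $m\ge0$. Let $U_k$ be the $L^2$ norm of $u$ on $((k-1)h,kh]$. Taking the supremum of $\int f(\tau)u(kh-\tau)d\tau$ over real unit vectors $f\in V$ gives $|\bpsi_k|\le\sum_{m\ge0}\eta^mU_{k-m}$. Young's convolution inequality, on $\mathbb{Z}$ for type (i) and on $\mathbb{Z}/N\mathbb{Z}$ for type (ii), now yields
\begin{equation}
\label{trace}
\sum_{k=1}^N|\bpsi_k|^2\le\frac{PT}{(1-\eta)^2}
\end{equation}
for every realization.

Give $\bm\xi$ the prior $\mathcal{N}(\mathbf{0},(d^2/T)\mathbf{I})$. The rule that generates the input does not depend on $\bm\xi$. The posterior is therefore Gaussian, even under feedback, with inverse covariance
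\[
\mathbf{S}=\frac{T}{d^2}\mathbf{I}+\frac1{\sigma^2}\sum_{k=1}^N\bpsi_k\bpsi_k^\top .
\]
By $\tr\mathbf{S}^{-1}\ge d^2/\tr\mathbf{S}$ and \eqref{trace}, every estimator has Bayes risk at least
\begin{equation}
\label{bayes}
\frac{d^2}{T/d+PT/(\sigma^2(1-\eta)^2)}=(1-o(1))\frac{\sigma^2d^2}{PT}.
\end{equation}

It remains to account for the prior mass outside the ball \eqref{ball}. Project a given estimator onto this closed convex set. This does not increase its loss when $|\bm\xi|\le\delta$. When $|\bm\xi|>\delta$, the loss of the projected estimator is at most $4|\bm\xi|^2\le4|\bm\xi|^4/\delta^2$. These values of $\bm\xi$ contribute at most
\[
\frac{4\,\E|\bm\xi|^4}{\delta^2}\le\frac{12d^6}{T^2\delta^2}=o(1/T)
\]
to its Bayes risk. The worst-case risk of the given estimator over $\mathcal{G}$ is thus at least \eqref{bayes} minus $o(1/T)$.
\end{proof}

\begin{remark}
The design \eqref{design} needs only $\alpha$, $\zeta$ and the experiment settings. The upper bound uses only the mean and variance of each noise sample, so it also holds for colored or non-Gaussian noise. The term $o(1)$ obtained here decays slowly, and \eqref{exact} should not be read as a numerical approximation for short experiments.
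\end{remark}

\subsection{Overlap-free inputs and peak constraints}

The input \eqref{design} is synchronized with the sampler, and it concentrates its energy just before the samples that are used. The next two theorems, which form Contribution C2, quantify the role of each feature.

\begin{theorem}
\label{thm:inc}
Consider the data \eqref{data} and the class \eqref{class}, and fix $h,P,\sigma>0$. For all sufficiently large $N$,
\[
\frac{\rho\sigma}{8\sqrt{PN}}\le\mathcal{R}_{\mathrm{inc}}\le C\frac{\rho\sigma}{\sqrt{PN}}.
\]
The upper bound is achieved by an overlap-free $T$-periodic multisine and a piecewise constant interpolation of the least-squares estimator of \cite{source}.
\end{theorem}

\begin{proof}
Let $\Omega=\rho\sqrt{PN}/\sigma$. For large $N$, the systems $G_\pm(p)=\pm\rho/(p+2\Omega)$ belong to $\mathcal{G}$, and $\|G_+-G_-\|_2^2=\rho^2/\Omega$. By \eqref{incoherent}, the Kullback--Leibler divergence between the two laws of the input and output data is
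\begin{equation}
\label{kl}
\frac2{\sigma^2}\sum_{k=1}^N\E\big\{[G_+(p)u(kh)]^2\big\}\le\frac{2NP\rho^2}{4\sigma^2\Omega^2}=\frac12 .
\end{equation}
By Pinsker's inequality, the minimum of the two densities has integral at least $1/2$. Any $\hat G$ satisfies $\|\hat G-G_+\|_2^2+\|\hat G-G_-\|_2^2\ge\rho^2/(2\Omega)$. The average of the two risks is therefore at least $\rho^2/(8\Omega)$, which is the lower bound.

For the upper bound, let $J=\lceil\log_2(\Omega/\alpha)\rceil$. Band $j$ is the interval $(2^{-j-1}\Omega,2^{-j}\Omega]$ for $0\le j<J$, and band $J$ is $(0,2^{-J}\Omega]$. Divide band $j$ into $m_j=\lceil2^{3j/4}\rceil$ equal cells. There are $O(N^{3/8})$ cells, and each contains at least a constant times $N^{5/8}$ consecutive points $2\pi q/T$ with integer $q$. On this grid, \eqref{nooverlap} reads $q\not\equiv\pm q'$ and $2q\not\equiv0$ modulo $N$. If one frequency $\omega_l$ is chosen in each cell in turn, only $O(N^{3/8})$ residues are forbidden at each step. An overlap-free choice thus exists for large $N$.

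Let $\Delta_l$ be the width of cell $l$, and set
\[
S=\sum_l\sqrt{\Delta_l}\le\sum_j\sqrt{m_j2^{-j}\Omega}\le C\sqrt\Omega .
\]
Choose $a_0=0$ and $a_l^2=2P\sqrt{\Delta_l}/S$, so that the power is $P$. By orthogonality of the sampled components, the least-squares estimate of $G(\ii\omega_l)$ is unbiased with variance $4\sigma^2/(Na_l^2)$, as in \cite[Sec.~III]{source}. Use this estimate on all of cell $l$, use zero above $\Omega$, and extend to negative frequencies by conjugation. The variance part of the risk is
\[
\frac1\pi\sum_l\Delta_l\frac{4\sigma^2}{Na_l^2}=\frac{2\sigma^2S^2}{\pi NP}\le C\frac{\rho^2}{\Omega}.
\]
The poles in \eqref{class} satisfy $|\ii\omega+\lambda|\ge\max\{\alpha,\zeta|\omega|\}$. Hence $|G(\ii\omega)|\le\rho/(\zeta|\omega|)$, and $|G'(\ii\omega)|\le C\rho4^j/\Omega^2$ on band $j$. The squared bias is at most
\[
C\frac{\rho^2}\Omega+C\sum_{j=0}^J\frac{\Omega}{2^j}\left(\frac{\rho4^j}{\Omega^2}\cdot\frac{\Omega}{2^jm_j}\right)^2
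\le C\frac{\rho^2}\Omega\Big(1+\sum_{j\ge0}2^{-j/2}\Big).
\]
Since $\rho^2/\Omega=\rho\sigma/\sqrt{PN}$, the result follows.
\end{proof}

The estimator of \cite{source} is thus rate-optimal among incoherent experiments, and the loss is caused by the input. To reach a mean-square error $\varepsilon$, these experiments need a duration of order $\varepsilon^{-2}$, whereas $\varepsilon^{-1}\log^4(1/\varepsilon)$ suffices in general. In particular, for fixed $h$ and large $T$, the multisine of Theorem~\ref{thm:main} must violate \eqref{nooverlap}.

\begin{theorem}
\label{thm:peak}
Consider the data \eqref{data} and the class \eqref{class}, and fix $h,P,\sigma,\bar u>0$. For all sufficiently large $N$,
\[
\frac{\rho\sigma}{8\bar u\sqrt N}\le\mathcal{R}_{\bar u}\le C\frac{\rho\sigma}{\bar u\sqrt N}.
\]
\end{theorem}

\begin{proof}
Now let $\Omega=\rho\bar u\sqrt N/\sigma$, and define $G_\pm$ as before. The expression for the divergence in \eqref{kl} remains valid under feedback by the chain rule. Since $|G_+(p)u|\le\rho\bar u/(2\Omega)$, it is again at most $1/2$, and the lower bound follows in the same way.

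For the upper bound, let $t_j=2^j/\Omega$, and let $J$ be the first index with $t_J\ge\log^2N$. Bernstein's theorem \cite[Thm.~8.2]{atap} states that a function analytic and bounded by $\rho$ in the Bernstein ellipse of parameter $R>1$ about an interval is within $2\rho R^{-q}/(R-1)$ of a polynomial of degree $q$ on that interval. Each impulse response in our class is analytic and bounded by $\rho$ for $|\arg t|\le\varphi$. This sector contains an ellipse about $[t_j,2t_j]$ whose parameter depends only on $\zeta$. Hence there is an integer $C_1=C_1(\zeta)$ such that, on $[t_j,2t_j]$, $g$ is within $\rho2^{-j}$ of a polynomial of degree less than $q_j=C_1(j+1)$.

For $0\le j<J$ and $0\le q<q_j$, let $f_{j,q}$ be the orthonormal Legendre polynomial of degree $q$ on $[t_j,2t_j]$, extended by zero. The squared distance from $g$ to the span of these functions is at most
\begin{equation}
\label{bias2}
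\rho^2t_0+\sum_{j\ge0}\rho^24^{-j}t_j+\frac{\rho^2}{2\alpha}e^{-2\alpha\log^2N}\le\frac{4\rho^2}\Omega
\end{equation}
for large $N$. Also $f_{j,q}^2\le2q_j/t_j$, so $|a_jf_{j,q}|\le\bar u$ for $a_j=\bar u\sqrt{t_j/(2q_j)}$.

Start from rest. Assign to each pair $(j,q)$ a total of $N_j=\lceil cN2^{-j/2}\rceil$ slots, where $c^{-1}=4\sum_{j\ge0}q_j2^{-j/2}$. Each such slot consists of $\lceil2t_j/h\rceil$ sampling intervals, and the slots are arranged in order of increasing $j$. In a slot that ends at time $s$, apply
\[
u(t)=\epsilon_sa_jf_{j,q}(s-t),
\]
where the $\epsilon_s$ are independent symmetric signs. As $2^J=O(\sqrt N\log^2N)$, for large $N$ we have $N_j\le2cN2^{-j/2}$. Therefore $\sum_jq_jN_j\le N/2$ and
\[
\sum_{j<J}q_jN_jt_j=O(NJ2^{J/2}/\Omega)=o(N).
\]
The slots thus fit in $[0,T]$ and the energy is $o(N)$, so the experiment is admissible.

At the end of a slot, $y(s)=\epsilon_sa_j\langle g,f_{j,q}\rangle+w(s)+v(s)$, where $w(s)$ is the response to the earlier slots. Each earlier pulse lasts at most $t_j$, and the $m$th previous slot ends at least $mh$ before $s$. Consequently,
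\[
|w(s)|\le w_j:=\rho\bar u\min\{1/\alpha,\ t_j/(e^{\alpha h}-1)\}.
\]
Estimate $\langle g,f_{j,q}\rangle$ by the average of $\epsilon_sy(s)/a_j$ over its $N_j$ slots. Each sign is independent of the noise and of all earlier signs, so the variables $\epsilon_s(w(s)+v(s))$ have zero mean and are uncorrelated. The estimates are unbiased, and the sum of their variances is at most
\[
\sum_{j<J}\frac{q_j(\sigma^2+w_j^2)}{N_ja_j^2}\le\frac{2\Omega}{cN\bar u^2}\sum_{j<J}q_j^22^{-j/2}(\sigma^2+w_j^2).
\]
The $w_j$ are uniformly bounded and tend to zero for each fixed $j$. By dominated convergence, the last expression is at most $C\sigma^2\Omega/(N\bar u^2)=C\rho^2/\Omega$ for large $N$. Adding \eqref{bias2} completes the proof.
\end{proof}

The rate in Theorem~\ref{thm:main} therefore requires a peak amplitude that grows with $T$. For a fixed peak, the ratio $\mathcal{R}_{\mathrm{inc}}/\mathcal{R}_{\bar u}$ is eventually equal to the permitted crest factor $\bar u/\sqrt P$, up to factors that depend only on $\zeta$.

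\section{Optimal inputs for parametric estimators}
\label{sec:par}

Consider the model $G(p,\bm\theta)=B(p)/A(p)$, where $A$ is monic of degree $n$, $\deg B<n$, and $\bm\theta\in\mathbb{R}^{2n}$ collects all their free coefficients. At the true value $\bm\theta_0$, the polynomial $A_0$ is assumed stable and coprime with $B_0$. The entries of $\bG(p)=\partial G(p,\bm\theta)/\partial\bm\theta|_{\bm\theta_0}$ then form a basis of $\{Q/A_0^2:\deg Q<2n\}$. Hence
\[
\bG(p)=(p\mathbf{I}-\bA)^{-1}\bb
\]
for a real controllable pair $(\bA,\bb)$ with $\det(p\mathbf{I}-\bA)=A_0^2(p)$. The gradient of the predictor, $\bpsi(t)=\bG(p)u(t)$, obeys $p\bpsi=\bA\bpsi+\bb u$.

In this section an experiment is an input on an infinite horizon, possibly random or generated by causal feedback, for which $\E|\bpsi(0)|^2<\infty$ and the following quantities exist and are finite:
\[
\bM=\lim_{N\to\infty}\frac1T\sum_{k=1}^N\E\{\bpsi(kh)\bpsi^\top(kh)\},\qquad
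P=\limsup_{N\to\infty}\frac1T\,\E\int_0^Tu^2(t)\,dt.
\]
We call $\bM$ its information and $P$ its power. The Fisher information per unit time is $\bM/\sigma^2$. Incoherence is now understood in the limit $N\to\infty$, so that it includes every overlap-free multisine. For an incoherent input,
\begin{equation}
\label{classical}
\bM=\frac1h\int\bG(\ii\omega)\bG^\hop(\ii\omega)\,d\Phi(\omega),\qquad P=\Phi(\mathbb{R}).
\end{equation}

Define $\bF=e^{\bA h}$ and the positive definite Gramians $\bW_h=\int_0^he^{\bA t}\bb\bb^\top e^{\bA^\top t}dt$ and $\bW=\bW_\infty$. Theorems~\ref{thm:power} and~\ref{thm:price} form Contribution C3.

\begin{theorem}
\label{thm:power}
Consider the model above, any $h>0$, and any real symmetric $\bM\succeq\mathbf{0}$. Every experiment with information $\bM$ has power at least
\begin{equation}
\label{power}
\mathcal{P}_h(\bM)=\tr\big(\bW_h^{-1}(\bM+\bF\bM\bF^\top)\big)-2\big\|\bM^{1/2}\bW_h^{-1}\bF\bM^{1/2}\big\|_* .
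\end{equation}
For every $\varepsilon>0$, there is a multisine with information exactly $\bM$ and power at most $\mathcal{P}_h(\bM)+\varepsilon$, whose frequencies alias onto at most $n$ pairs of lines $\pm\nu_j$.
\end{theorem}

\begin{proof}
Write $\bpsi_k=\bpsi(kh)$ and $\mathbf{e}_k=\bpsi_k-\bF\bpsi_{k-1}$. Let $\mathcal{S}\subset L^2(0,h)$ be the span of the entries of $e^{\bA(h-\tau)}\bb$, and let $u_k(\tau)=u((k-1)h+\tau)$. Since $\mathbf{e}_k=\int_0^he^{\bA(h-\tau)}\bb\,u_k(\tau)d\tau$, orthogonal projection onto $\mathcal{S}$ gives
\begin{equation}
\label{energy}
\int_0^hu_k^2(\tau)\,d\tau=\mathbf{e}_k^\top\bW_h^{-1}\mathbf{e}_k+\dist^2(u_k,\mathcal{S}).
\end{equation}
Let $\mathbf{C}$ be a limit point of the bounded sequence $\frac1T\sum_{k=1}^N\E\{\bpsi_k\bpsi_{k-1}^\top\}$. Averaging \eqref{energy} shows that
\begin{equation}
\label{sdp}
P\ge\tr\big(\bW_h^{-1}(\bM+\bF\bM\bF^\top-2\bF\mathbf{C}^\top)\big),\qquad
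\begin{bmatrix}\bM&\mathbf{C}\\\mathbf{C}^\top&\bM\end{bmatrix}\succeq\mathbf{0}.
\end{equation}
The second condition means that $\mathbf{C}=\bM^{1/2}\bO\bM^{1/2}$ for some $\bO$ with singular values at most one. With $\bX=\bM^{1/2}\bW_h^{-1}\bF\bM^{1/2}$, we get
\[
\tr(\bW_h^{-1}\bF\mathbf{C}^\top)=\tr(\bX\bO^\top)\le\|\bX\|_*,
\]
which proves the lower bound.

Since $\det\bF>0$, we have $\det\bX\ge0$. The singular value decomposition thus provides an orthogonal $\bO$ of determinant one with $\tr(\bX\bO^\top)=\|\bX\|_*$. Such a matrix consists of $n$ rotations in orthogonal planes. After an arbitrarily small change of their angles, its eigenvalues are $e^{\pm\ii\nu_jh}$ with $0<\nu_1<\dots<\nu_n<\pi/h$. Let $\bq_j,\bar\bq_j$ be corresponding orthonormal eigenvectors, and prescribe
\[
\bpsi_k=\sqrt h\,\bM^{1/2}\sum_{j=1}^n2\re\{\bq_je^{\ii\nu_jkh}\},\qquad
u_k(\tau)=\bb^\top e^{\bA^\top(h-\tau)}\bW_h^{-1}\mathbf{e}_k,\qquad k\in\mathbb{Z}.
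\]
This input steers the state from $\bpsi_{k-1}$ to $\bpsi_k$. The trajectory is bounded, so it is the steady-state response. Its information is $\bM$, and $\mathbf{C}=\bM^{1/2}\bO\bM^{1/2}$. As $u_k\in\mathcal{S}$, the first relation in \eqref{sdp} is an equality, and the power is arbitrarily close to $\mathcal{P}_h(\bM)$.

By construction, $u(t)=\sum_j2\re\{e^{\ii\nu_jt}w_j(t)\}$ with bounded $h$-periodic functions $w_j$. Let $w_{j,m}$ be their Fourier coefficients and $\omega_s=2\pi/h$. Then
\begin{equation}
\label{lines}
\sum_{m\in\mathbb{Z}}w_{j,m}\bG(\ii\nu_j+\ii m\omega_s)=\sqrt h\,\bM^{1/2}\bq_j,\qquad P=2\sum_{j,m}|w_{j,m}|^2 .
\end{equation}
Truncating the series leaves an arbitrarily small residual in the first equation. The values of $\bG$ at any $2n$ distinct imaginary points are linearly independent, because a nonzero polynomial of degree less than $2n$ cannot vanish at all of them. The residual can therefore be cancelled by an arbitrarily small change of $w_{j,1},\dots,w_{j,2n}$. The resulting multisine has the same samples $\bpsi_k$ and nearly the same power.
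\end{proof}

The matrices \eqref{classical} depend linearly on the $2n$ moments $\int\omega^{2j}|A_0(\ii\omega)|^{-4}d\Phi$, $0\le j<2n$. Overlap enlarges this family to the whole semidefinite cone, of dimension $n(2n+1)$. By \eqref{sdp}, the constraint $\mathcal{P}_h(\bM)\le P$ is a linear matrix inequality in $(\bM,\mathbf{C})$, so the design problem remains convex.

\begin{corollary}
\label{cor:free}
Under the conditions of Theorem~\ref{thm:power}, $\mathcal{P}_h(\bM)\to\tr(\bW^{-1}\bM)$ as $h\to\infty$. Moreover, for every $h>0$ and $\varepsilon>0$, some multisine with power at most $\tr(\bW^{-1}\bM)+\varepsilon$ has information $\succeq\bM$.
\end{corollary}

\begin{proof}
The limit follows from $\bF\to\mathbf{0}$ and $\bW_h\to\bW$. For the second claim, apply Theorem~\ref{thm:power} with the period $mh$ for a large integer $m$. The remaining samples can only add information.
\end{proof}

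A given accuracy per unit time can thus be obtained with a power that is bounded in $h$. By \eqref{classical}, incoherent inputs need a power proportional to $h$. To compare the two families at a given $h$, let $\kappa(h)$ be the infimum of all $\kappa$ with the following property: for every experiment with power $P$ and information $\bM$, some incoherent input with power at most $\kappa P$ has information $\succeq\bM$.

\begin{theorem}
\label{thm:price}
Consider the model above and any $h>0$. Let $\gamma=-\sum_{j=1}^n\re p_j$, where $p_1,\dots,p_n$ are the roots of $A_0$.
\begin{enumerate}
\item[(a)] If an incoherent input has power $P>0$ and information $\bM$, then some multisine with the same power has information $c\bM$ with $c>1$.
\item[(b)] The worst-case power penalty of incoherent inputs satisfies
\[
\gamma h\le\kappa(h)\le\gamma h+2n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
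(a) A stationary process with spectral measure $\Phi$ has the same power and information as the given input. For this process, the expectation of the last term in \eqref{energy} equals
\[
\int\dist^2(e^{\ii\omega\tau},\mathcal{S})\,d\Phi(\omega),
\]
where $\mathcal{S}$ is taken over the complex numbers. The integrand is positive for every $\omega$, since $\bA$ has no imaginary eigenvalues. The first inequality in \eqref{sdp} is then strict, and $\mathcal{P}_h(\bM)<P$. Theorem~\ref{thm:power} gives a multisine with information $\bM$ and power below $P$. Rescaling it proves (a).

(b) A linear change of parameters preserves the semidefinite order, so we may assume $\bW=\mathbf{I}$. The Lyapunov equation then gives
\[
\bA+\bA^\top+\bb\bb^\top=\mathbf{0},\qquad|\bb|^2=-2\tr\bA=4\gamma.
\]
Multiply $(\ii\omega\mathbf{I}-\bA)\bG(\ii\omega)=\bb$ by $\bG^\hop(\ii\omega)$ and take real parts. This yields $|\bb^\top\bG|^2=2\re\{\bb^\top\bG\}$, and hence $|\bb^\top\bG(\ii\omega)|\le2$. By \eqref{classical}, an incoherent input with power $P'$ and information $\bM'$ satisfies $\bb^\top\bM'\bb\le4P'/h$. On the other hand, Corollary~\ref{cor:free} applied to $\bb\bb^\top/|\bb|^2$ gives an experiment with power at most $1+\varepsilon$ whose information satisfies $\bb^\top\bM\bb\ge4\gamma$. Dominating it requires $P'\ge\gamma h$, so $\kappa(h)\ge\gamma h$.

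For the upper bound, take a real symmetric $\bQ\succeq\mathbf{0}$, and put $f(\omega)=\bG^\hop(\ii\omega)\bQ\bG(\ii\omega)$ and $\bar f=\max f$. The matrix $\bA+\bb\bb^\top/2$ is skew-symmetric, so it has an orthonormal basis of eigenvectors $\mathbf{z}_l$ with eigenvalues $\ii\omega_l$. The eigenvalue equation can be written as $\mathbf{z}_l=\frac12(\bb^\top\mathbf{z}_l)\bG(\ii\omega_l)$. Therefore
\[
\frac1{2\pi}\int f=\tr\bQ=\sum_l\mathbf{z}_l^\hop\bQ\mathbf{z}_l=\sum_l\frac{|\bb^\top\mathbf{z}_l|^2}4f(\omega_l)\le\gamma\bar f.
\]
The function $f$ is strictly proper and rational, with a denominator of degree $4n$. It takes each positive value at most $4n$ times, so $\int|f'|\le4n\bar f$. Euler's summation formula now gives, for every $\nu$,
\begin{equation}
\label{aliassum}
\sum_{m\in\mathbb{Z}}f(\nu+m\omega_s)\le\frac1{\omega_s}\int f+\frac12\int|f'|\le(\gamma h+2n)\bar f.
\end{equation}
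Consider any experiment with power $P$ and information $\bM$. By Theorem~\ref{thm:power}, $\bM$ is produced by a multisine of the form \eqref{lines} with power at most $P+\varepsilon$. The Cauchy--Schwarz inequality and \eqref{aliassum} imply
\begin{equation}
\label{support}
h\tr(\bQ\bM)=2\sum_j\Big|\sum_mw_{j,m}\bQ^{1/2}\bG(\ii\nu_j+\ii m\omega_s)\Big|^2\le(P+\varepsilon)(\gamma h+2n)\bar f.
\end{equation}

Let $P'=(\gamma h+2n)P$. The information matrices of incoherent inputs with power at most $P'$ form a compact convex set $\mathcal{K}$, namely the convex hull of $\mathbf{0}$ and the matrices $(P'/h)\re\{\bG(\ii\omega)\bG^\hop(\ii\omega)\}$. Suppose that no member of $\mathcal{K}$ dominates $\bM$. Then $\bM$ can be strictly separated from the closed convex set $\{\bM'-\mathbf{Y}:\bM'\in\mathcal{K},\ \mathbf{Y}\succeq\mathbf{0}\}$. This gives $\bQ\succeq\mathbf{0}$ with $h\tr(\bQ\bM)>P'\bar f$, which contradicts \eqref{support} for small $\varepsilon$.
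\end{proof}

The imaginary parts of the poles do not enter these bounds. The penalty is at most $2n+1$ when $\gamma h\le1$, however far the resonances lie above the Nyquist frequency. It becomes large when modes decay within one sampling interval.

\begin{remark}
The designs of this section are local: they depend on $\bm\theta_0$, and we do not claim that they make the model globally identifiable. Identifiability can be ensured at an arbitrarily small cost by adding $n$ weak sinusoids on distinct unused lines in $(0,\pi/h)$. These do not decrease the information. They determine $G$ at $2n$ points, which fixes $\bm\theta_0$ because $\deg(BA_0-B_0A)<2n$. The identifiability condition in the consistency theorem of \cite[Sec.~IV]{source} is then satisfied.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{A first-order system}
Let $G(p)=b/(p+a)$ with $a>0$ and $b\ne0$ both unknown. The Cram\'er--Rao bound on the $\mathcal{H}_2$ error is $(\sigma^2/T)\tr(\bW\bM^{-1})$ to first order. After a linear change of parameters,
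\[
\bG(p)=\frac{\sqrt{2a}}{p+a}\Big[1,\ \frac{a-p}{a+p}\Big]^\top,\qquad\bW=\mathbf{I}.
\]
Put $c(\omega)=(a^2-\omega^2)/(a^2+\omega^2)$. The matrix \eqref{classical} has eigenvalues $PX/(ah)$ and $PY/(ah)$, where $X$ and $Y$ are the averages of $(1+c)^2$ and $1-c^2$ under $\Phi/P$. Since $(1+c)^2+4(1-c^2)\le16/3$ and $(1/X+1/Y)(X+4Y)\ge9$, every incoherent input satisfies
\[
\tr\bM^{-1}\ge\frac{27\,ah}{16P}.
\]
Equality holds for a random-phase sinusoid of frequency $a/\sqrt2$. In contrast, Corollary~\ref{cor:free} applied to multiples of $\mathbf{I}$ gives multisines of power $P$ with $\tr\bM^{-1}\le4/P+\varepsilon$, for every $h$. For $ah=24$, overlap reduces the bound by a factor greater than ten.

\subsection{The Rao--Garnier system}
The benchmark simulated in \cite{source} has $A_0(p)=p^4+5p^3+408p^2+416p+1600$, so $\gamma=5$. If all eight coefficients of a strictly proper fourth-order model are estimated, instead of the six estimated there, Theorem~\ref{thm:price} gives $5h\le\kappa(h)\le5h+8$. At the period $h=0.5$~[s] used in \cite{source}, the worst-case power penalty of incoherent inputs lies between $2.5$ and $10.5$.

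\section{Conclusions}
\label{sec:conclusions}

Under white Gaussian measurement noise and an average power constraint, the sampling period has no first-order effect on the minimax $\mathcal{H}_2$ risk over the class \eqref{class}. Attaining this risk requires aliases that add coherently and a peak amplitude that grows with the duration. With incoherent inputs, or with a fixed peak bound, the best order is $T^{-1/2}$ instead of $\log^4T/T$. For fully parametrized strictly proper models, the least power for any information matrix is given by \eqref{power}, and avoiding overlap always wastes power. Up to an additive term of $2n$, the worst-case penalty is the sampling period times the sum of the pole decay rates. Exact constants under peak or bandwidth constraints, lower bounds for colored noise, and multivariable systems are not treated here.

\end{document}
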